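# Exact Tests on Unbalanced Cluster Samples and the Limits of Their Power

Claude

*Autonomous unpublished manuscript*

## Abstract

On independent data, a permutation test has exactly its nominal size and loses no power to first order. In a sample of clusters of unequal size, neither the units nor the clusters are exchangeable. We determine how far the two properties can still be had together. For arbitrary cluster sizes and group labels, we construct a test whose size is exact under every nonparametric random-effects model. Its limiting power is given by an explicit convex program in the design. The same program, with one parameter changed by a logarithmic factor, bounds the power of every exact test. For a wide class of designs the test is as powerful as generalized least squares with known design effect, and hence as powerful as the ordinary permutation test when there is no clustering. For other designs every exact test loses a polynomial factor. This loss can be removed by adding a vanishing fraction of units in clusters of intermediate size.

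## 1 Introduction

Permutation tests (Fisher, 1935; Pitman, 1937) have two attractive properties. Their size is exact whatever the distribution of the data, and in large samples they match the power of the normal-theory test (Hoeffding, 1952). Both rest on exchangeability, which a cluster sample usually lacks. Units in the same cluster are dependent, and a cluster of two units cannot be exchanged with one of two hundred.

Toth (2017) proposed to fit a random-effects model and permute the estimated cluster effects and the residuals separately. He notes that this is not a true permutation test, and his justification requires every cluster to grow. He also finds that it loses power even when the design is not informative, and asks whether an estimate of the design effect could reduce that loss. Two questions follow. Is there a general exact test for such data? How much power must it give up?

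The available exact methods recover a symmetry by discarding information. Permuting within clusters ignores what Yates (1940) called inter-block information. Cohen and Sackrowitz (1989) recover it exactly, but for balanced designs and normal data. One may permute only among clusters of equal size (Rosner et al., 2003), or subsample to a common size (Follmann and Fay, 2010), at a cost studied by Hong et al. (2022). Under multi-way clustering, Guo et al. (2026) retain fully observed blocks. Other methods use all the data but rely on a normal approximation (Chung and Romano, 2013; Canay et al., 2017; Hagemann, 2019).

This article answers both questions, up to logarithmic factors in the second. We attach to each design an information $I(\lambda)$, which decreases in $\lambda$ and equals the generalized least squares (GLS) information at $\lambda=0$. With $C$ clusters and a group effect $\beta$ too small to be seen in a single cluster, we construct an exact test with power
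$$\Phi\big(\beta\sqrt{I(\lambda_+)}-z_\alpha\big)+o(1),\qquad \lambda_+=(\log C)^6 .$$
It does not require knowledge of the design effect. We also show that, at normal alternatives, no exact test has power above
$$\Phi\big(\beta\sqrt{I(\lambda_-)}-z_\alpha\big)+o(1),\qquad \lambda_-=(\log C)^{-1}.$$
The information that is lost is the part of the labels that can be written as a sufficiently gentle trend in cluster size. Such trends are not in the null hypothesis, yet no exact test can detect them.

Several tools are borrowed. For the mean of bounded data, Romano and Wolf (2000) showed that finite-sample validity and efficiency are compatible. Our calibration step is a version of the Gaussian betting strategy of Shafer and Vovk (2001) and Martinez-Taboada and Ramdas (2026), with variance measured by realized squares as in Ramdas and Martinez-Taboada (2026). Treating an expectation as a polynomial in the underlying distribution goes back to Halmos (1946), and Linnik (1968) studied exact tests by analytic continuation. Lower bounds from rare cluster effects appear in Kania et al. (2025). To our knowledge, the information $I(\lambda)$, the bound it gives, and the scheme for comparing clusters across many sizes are new.

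Section 2 contains the bound, the test and their proofs. Section 3 evaluates them on several designs, and Section 4 discusses their scope.

## 2 Exact Tests

### 2.1 Data from a Cluster Sample

A design consists of $C\ge3$ clusters, numbered so that their sizes satisfy $n_1\le\dots\le n_C$, together with fixed labels $g_{ij}\in\{0,1\}$. The labels may be constant or vary within clusters, and may be related to cluster size in any way. The null hypothesis is
$$H_0:\quad P_1,\dots,P_C \text{ are iid random distributions on } \mathbb R,\ \text{ and given them the } Y_{ij}\sim P_i \text{ are independent.}$$
The law of $P_i$ is arbitrary. Thus $H_0$ contains every additive model with iid cluster effects and iid errors, with no moment or continuity assumption. It also lets the error distribution vary at random between clusters.

Toth allows each cluster an arbitrary fixed error distribution with mean zero. In that generality a rare outlier can imitate any shift of a whole cluster (Bahadur and Savage, 1956), so some homogeneity is needed for a finite-sample test of cluster-level labels.

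A test, possibly randomized, is *exact* if its rejection probability equals $\alpha$ throughout $H_0$. It is *valid* if that probability is at most $\alpha$. We measure power against
$$Y_{ij}=\mu+\beta g_{ij}+\tau\nu_i+\sigma\epsilon_{ij},\qquad \beta>0,\ \tau\ge0,\ \sigma>0,\tag{1}$$
where $(\nu_i)$ and $(\epsilon_{ij})$ are independent iid families with mean 0 and variance 1. Write $\bar g_i$ and $\bar Y_i$ for cluster means, and put
$$v_i=\tau^2+\sigma^2/n_i,\qquad W=\sum_{i,j}(g_{ij}-\bar g_i)^2,\qquad L=\log C .$$
Note that $v_1\ge\dots\ge v_C$.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\varphi_v$ for the $N(0,v)$ density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $A$ denotes a positive constant that may change from line to line. Limits are taken as $C\to\infty$, and the design and the parameters in (1) may depend on $C$.

### 2.2 The Information Available to an Exact Test

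For $\lambda>0$, let $J(\lambda)$ be the maximum of $\sum_i c_i\bar g_i$ over vectors $c\in\mathbb R^C$ satisfying
$$\sum_i v_ic_i^2\le1,\qquad \sqrt{v_i}\,|c_i|\le\frac1\lambda,\qquad \sqrt{v_i}\,|c_1+\dots+c_i|\le\frac{C-i}{\lambda}\quad\text{for all } i.\tag{2}$$
The last constraint at $i=C$ says that $\sum_i c_i=0$. For $\lambda=0$ we keep only this and the quadratic constraint. Define
$$I(\lambda)=W/\sigma^2+J(\lambda)^2 .$$

Then $I(0)=W/\sigma^2+\sum_i(\bar g_i-\tilde g)^2/v_i$, where $\tilde g$ is the average of the $\bar g_i$ with weights $1/v_i$. This is the reciprocal variance of the GLS estimator of $\beta$. For normal data with $\tau$ and $\sigma$ known, the GLS test has power $\Phi(\beta\sqrt{I(0)}-z_\alpha)$.

The program has the dual form
$$J(\lambda)=\min_{\bar g=r+e+m}\Big\{\Big(\sum_i\frac{r_i^2}{v_i}\Big)^{1/2}+\frac1\lambda\sum_i\frac{|e_i|}{\sqrt{v_i}}+\frac{V(m)}\lambda\Big\},\qquad V(m)=\sum_{l<C}(C-l)\frac{|m_l-m_{l+1}|}{\sqrt{v_l}}.\tag{3}$$
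Indeed, the three terms are the support functions of the three sets in (2), the last by summation by parts. The origin lies in the relative interior of each set. The support function of their intersection is therefore the infimal convolution of the three, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1).

The vector $m$ is a trend in cluster size. A jump in this trend is cheap when few clusters lie above it and the clusters below it are noisy.

**Proposition 2.1.** *Let $\psi$ be a test, and let $\pi$ be its power under (1) with normal $\nu_i$ and $\epsilon_{ij}$.*

*(a) There is an absolute constant $A$ such that, if $\psi$ is exact, then for every design and every $\lambda>0$,*
$$\pi\le\Phi\Big(\beta\sqrt{I(\lambda)}+\Phi^{-1}(\alpha+\delta)\Big),\qquad \delta=\exp\{A\lambda\sqrt L\,\beta J(\lambda)\}-1,$$
*whenever $\alpha+\delta<1$. In particular, along any sequence of designs and exact tests,*
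$$\pi\le\Phi\big(\beta\sqrt{I(\lambda_-)}-z_\alpha\big)+o(1).\tag{4}$$

*(b) If $\beta^2\sum_i1/v_i=O(1)$, then (4) holds for all valid tests.*

The test may depend on all the parameters in (1). The proof uses only null distributions with additive cluster effects and $N(0,\sigma^2)$ errors, so knowing the error distribution does not help.

Since $n_i/\sigma^2\ge1/v_i$, we have $I(0)\ge\tilde g(1-\tilde g)\sum_i1/v_i$. Part (b) therefore covers effects of order $I(0)^{-1/2}$ whenever $\tilde g$ stays away from 0 and 1.

*Proof.* Take $\mu=0$, and let $(r,e,m)$ attain the minimum in (3). With normal errors, the cluster means are independent of the within-cluster deviations. Let $P'$ be the normal law under which the deviations have their null distribution and the $\bar Y_i$ are independent $N(\beta m_i+\beta e_i,v_i)$.

The law $P'$ has the same covariance as the alternative, and their squared Mahalanobis distance is
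$$\beta^2\Big(W/\sigma^2+\sum_ir_i^2/v_i\Big)\le\beta^2I(\lambda).$$
By the Neyman–Pearson lemma it suffices to show that $E_{P'}\psi\le\alpha+\delta$ in (a), and $E_{P'}\psi\le\alpha+o(1)$ in (b).

Let $\bar\psi(y_1,\dots,y_C)\in[0,1]$ be the rejection probability given the cluster means, when the deviations have their null distribution. If the cluster effects have law $G*N(0,\tau^2)$, the null rejection probability is
$$\int\bar\psi(y)\prod_i(G*\varphi_{v_i})(y_i)\,dy.\tag{5}$$

*(a)* The integral (5) equals $\alpha$ for every probability measure $G$. It then equals $\alpha$ for every finite *signed* measure $G$ of total mass one. To see this, write $G=(1+s)G_+-sG_-$ with $G_\pm$ probability measures. The value of (5) at $(1-x)G_++xG_-$ is a polynomial in $x$. It equals $\alpha$ on $[0,1]$, and hence also at $x=-s$.

Fix a kernel $\kappa$ whose Fourier transform is smooth, real, even, compactly supported, and equal to 1 on $[-1,1]$. Put $\kappa_t(x)=\kappa(x/t)/t$. Then $\|\kappa_t'\|_1\le A/t$ for all $t>0$, and
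$$\|\varphi'-\varphi'*\kappa_t\|_1\le Ae^{-1/(4t^2)}\qquad(0<t\le1).\tag{6}$$
For (6), the Fourier transform of the difference vanishes for $|\xi|\le1/t$, and both it and its derivative are bounded by $A(1+\xi^2)e^{-\xi^2/2}$. Now use $\|f\|_1\le A(\|\hat f\|_2+\|\hat f\,'\|_2)$.

Set $t_l=\sqrt{v_l/(4L)}$. With $\delta_x$ the point mass at $x$, define
$$\Delta_l=\delta_{\beta m_l}-\delta_{\beta m_{l+1}},\qquad G=\delta_{\beta m_C}+\sum_{l<C}\Delta_l*\kappa_{t_l}.$$
This signed measure has mass one. For each $i$,
$$(G-\delta_{\beta m_i})*\varphi_{v_i}=\sum_{l<i}\Delta_l*\kappa_{t_l}*\varphi_{v_i}+\sum_{i\le l<C}\Delta_l*(\kappa_{t_l}-\delta_0)*\varphi_{v_i}.$$

Put $x_l=\beta|m_l-m_{l+1}|/\sqrt{v_l}$. A term of the first sum has $L^1$ norm at most $A\sqrt L\,x_l$. In the second sum $v_i\ge v_l$, so $\varphi_{v_l}$ is a convolution factor of $\varphi_{v_i}$. By (6) and rescaling, each such term has norm at most $Ax_l/C$.

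A given $l$ appears in the first sum for $C-l$ values of $i$, and in the second for at most $C$ values. Shifting the $i$th normal density by $\beta e_i$ costs at most $\beta|e_i|/\sqrt{v_i}$ more. Hence the errors $\varepsilon_i=\|G*\varphi_{v_i}-\varphi_{v_i}(\cdot-\beta m_i-\beta e_i)\|_1$ satisfy
$$\sum_i\varepsilon_i\le A\sqrt L\,\beta\Big\{V(m)+\sum_i|e_i|/\sqrt{v_i}\Big\}\le A\lambda\sqrt L\,\beta J(\lambda).$$
The two products differ in $L^1$ by at most $\prod_i(1+\varepsilon_i)-1\le\delta$, which proves the first claim.

For (4), pass to subsequences. If $\beta J(\lambda_-)$ is bounded, then $\delta\to0$. If it diverges, (4) is trivial.

*(b)* Take $\lambda=\lambda_-$. Here $\beta J(\lambda)=O(1)$ by the Cauchy–Schwarz inequality, so $\beta V(m)$ and $\beta\sum_i|e_i|/\sqrt{v_i}$ are $O(\lambda)$. We construct a probability measure $G$ for which the law of the data approaches $P'$ in total variation.

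We may assume $0\le m_i\le1$. Truncating $m$ to this range does not increase $V(m)$, and it multiplies each $\bar g_i-m_i$ by a factor in $[0,1]$. We apply the same factor to $r_i$ and $e_i$.

Group the clusters by the value of $\lfloor\log_2v_i\rfloor$. Let $i_1<\dots<i_s$ be the first indices of these classes, and put $m_i'=m_{i_k}$ on class $k$. Then $\sum_i|m_i-m_i'|/\sqrt{v_i}\le\sqrt2\,V(m)$. Replacing the means $\beta(m_i+e_i)$ by $\beta m_i'$ therefore changes $P'$ by $o(1)$ in total variation.

For $k<s$ put
$$t_k=\sqrt{\lambda v_{i_k}},\qquad p_k=\beta|m_{i_k}-m_{i_{k+1}}|/t_k,$$
and let $N_k\ge1$ be the number of clusters in the classes after $k$. Then $\sum_kN_kp_k\le\beta V(m)/\sqrt\lambda\to0$. Let $\omega$ equal $t_k\,\mathrm{sign}(m_{i_k}-m_{i_{k+1}})$ with probability $p_k$, for each $k<s$, and zero otherwise. Take $G$ to be the law of $\beta m_{i_s}+\omega$.

For a cluster $i$ in class $k$, replace $\omega$ by the variable $\omega_k$ whose atoms with index below $k$ are moved to zero. Over all clusters, this changes the joint law by at most $\sum_kN_kp_k$ in total variation. The $t_k$ lie in distinct geometric ranges, so
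$$\beta m_{i_s}+E\omega_k=\beta m_i',\qquad |\omega_k|\le\sqrt{2\lambda v_i},\qquad E\omega_k^2\le A\beta\sqrt{\lambda v_i}.$$

Let $\tilde\omega,\tilde\omega'$ be independent centered copies of $\omega_k$. For large $C$ we have $|\tilde\omega\tilde\omega'|\le v_i$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the chi-squared divergence of the law of $\bar Y_i$ from $N(\beta m_i',v_i)$ is
$$E\exp(\tilde\omega\tilde\omega'/v_i)-1\le(E\omega_k^2/v_i)^2\le A\lambda\beta^2/v_i .$$
These bounds sum to $o(1)$, so the total variation distance between the product laws tends to zero. $\Box$

### 2.3 Method

The only symmetry available between two clusters is that subsamples of equal size have the same distribution. We use it at many sizes at once. The clusters are visited in random order. Each cluster holds its weight until a larger cluster arrives. The larger cluster cancels that weight, using subsamples of the smaller size, and then holds it at its own size. In this way weight passes from the smallest clusters to the largest, and every comparison has null mean zero.

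Set
$$K=\lceil L^5\rceil,\quad R=\lceil L\rceil,\quad q=K(R+1),\quad M=C-q,\quad \rho=L^{-1/3},\quad \eta=L^{-1/8},\quad b=4\rho+K^{-1/2}.$$
If $q\ge C$, use $K=R=1$ instead. These values matter only for power.

Clusters $1,\dots,M$ are the *working* clusters. The $K$ largest clusters form the *pilot*. The remaining $KR$ are divided into $K$ sets of $R$ *closing* clusters.

**Step 1: weights.** Let $\hat\mu$ be the average of the pilot cluster means. Let $\hat\sigma^2$ be the pooled within-cluster variance of the pilot, or zero if it has no degrees of freedom. For $i\le M$, let $\hat v_i$ be the average of $(\text{subset mean}-\hat\mu)^2$, taken over the subsets of size $n_i$ of a pilot cluster and then over the pilot clusters. By the variance formula for simple random sampling, $\hat v_i$ is an affine function of $1/n_i$ with nonnegative slope.

Choose $c_1,\dots,c_M$ to maximize $\sum_{i\le M}c_i\bar g_i$ subject to (2), with $\lambda=\lambda_+$, with $\hat v_i$ in place of $v_i$, and with $i$ restricted to $i\le M$. Take the maximizer of least Euclidean norm, and call the maximum $\hat J$. If $\hat v_M=0$, put $c=0$ and $\hat J=0$.

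**Step 2: scores.** For $i\le M$ and a non-pilot cluster $j\ge i$, consider each subset of size $n_i$ of cluster $j$. Subtract $\hat\mu$ from its mean and truncate the result to $[-B_i,B_i]$, where $B_i=L\sqrt{\hat v_i}$. Let $S_j(i)$ be the average of these values over the subsets.

**Step 3: blocks.** Give the working clusters independent uniform times $U_i\in[0,1)$. Block $k$ consists of those with $U_i\in[(k-1)/K,k/K)$, taken in order of time.

Within a block we keep a running total, initially zero, and a set of *open* clusters, initially empty. Each open cluster $i$ holds a weight $d_i$. The *exposure* is $\sum_{i\text{ open}}|d_i|B_i$.

To *visit* cluster $j$, let $O$ be the set of open clusters with index below $j$. Put $d_j=c_j+\sum_{i\in O}d_i$, and add
$$d_jS_j(j)-\sum_{i\in O}d_iS_j(i)\tag{7}$$
to the total. The members of $O$ cease to be open, and $j$ becomes open.

The next cluster is visited only if the current total is at most $\rho$ in absolute value and the exposure after the visit would be at most $\rho$. When this fails, or no cluster remains, the block ends. We then subtract $\sum_{i\text{ open}}d_i\bar S(i)$, where $\bar S(i)$ is the mean of $S_j(i)$ over the $k$th set of closing clusters. Finally we add
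$$\zeta_k=\pm\Big\{\Big(1-\sum_i\hat v_ic_i^2\Big)\Big/K\Big\}^{1/2}$$
with an independent fair sign. Call the result $X_k$.

A visit changes the total by at most $2\rho$, and the final subtraction changes it by at most $\rho$. Hence $|X_k|\le b$ for all data.

**Step 4: calibration.** Put $w_k=1+2\eta-\sum_{l\le k}X_l^2$. Starting from $a_0\in[0,1]$, define
$$a_k=a_{k-1}+X_kH_k(a_{k-1}),\qquad H_k(a)=\min\Big\{\frac{\varphi(\Phi^{-1}(a))}{\sqrt{\max(w_{k-1},\eta)}},\ \frac ab,\ \frac{1-a}b\Big\}.\tag{8}$$
The function $H_k$ is concave and vanishes at 0 and 1, and its slopes lie in $[-1/b,1/b]$. So $a_K$, as a function of $a_0$, is a continuous distribution function on $[0,1]$. Draw $p_B$ from it, and put $Z_B=\Phi^{-1}(1-p_B)$.

**Step 5: combination.** Let $p_W$ be the upper-tail $p$-value of $\sum_{i,j}(g_{ij}-\bar g_i)Y_{ij}$ under permutations within clusters, with the usual randomization on ties. Put $Z_W=\Phi^{-1}(1-p_W)$. Let $\hat I_W=W/\hat\sigma^2$ if $W>\sqrt L$ and $\hat\sigma>0$, and $\hat I_W=0$ otherwise. The test rejects when
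$$Z=\frac{\hat I_W^{1/2}Z_W+\hat JZ_B}{(\hat I_W+\hat J^2)^{1/2}}$$
exceeds $z_\alpha$. If the denominator vanishes, take $Z=Z_B$.

**Proposition 2.2.** *For every design and every distribution in $H_0$, the statistic $Z$ is exactly standard normal.*

*Proof.* Condition on the unordered values in each pilot cluster and on the times $U_i$. This fixes the weight $d_i$ that cluster $i$ holds if it is visited. The non-pilot clusters remain independent, and the mean of $S_j(i)$ is the same for all $j\ge i$.

Let $1_i$ indicate that cluster $i$ is visited. It depends only on earlier clusters of the same block. Let $j$ be the first cluster after $i$ in its block with $j>i$, and put $1_j=0$ if there is none. Then $X_k-\zeta_k$ is the sum, over the clusters $i$ of block $k$, of
$$d_i\{1_iS_i(i)-1_jS_j(i)-(1_i-1_j)\bar S(i)\}.$$
Each indicator is independent of the score that it multiplies, and the three scores have the same mean. So each term has mean zero.

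Different blocks use different clusters. The $X_k$ are therefore independent with mean zero, and (8) is a martingale. Thus $P(p_B\le a_0)=Ea_K=a_0$, and $Z_B$ is standard normal given the pilot.

The statistic $Z_B$ depends on the data only through the unordered values in each cluster. Given these values and the randomization in Steps 3 and 4, the orders within clusters are independent and uniform, so $Z_W$ is standard normal. Hence $Z_W$ and $Z_B$ are independent standard normal variables given the unordered pilot values. Those values fix their coefficients in $Z$. $\Box$

### 2.4 Conditions and Power

**Proposition 2.3.** *Suppose the data follow (1) and the following conditions hold:*

1. *the laws of $\nu_i$ and $\epsilon_{ij}$ are fixed and sub-Gaussian;*
2. *$\beta^2L=O(\min(v_C,\sigma^2))$;*
3. *$\beta^2I(\lambda_+)\to h^2$ for some $0<h<\infty$.*

*Then $Z$ converges in distribution to $N(h,1)$, and the power tends to $\Phi(h-z_\alpha)$.*

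Condition 1 concerns the alternative only. Condition 2 says that the effect is too small to be seen in one cluster mean or one error term. Condition 3 fixes the scale of the effect. No bound is placed on the cluster sizes or their ratios, and $\tau$ may be zero or tend to zero at any rate.

When $I(\lambda_-)/I(\lambda_+)\to1$, Proposition 2.1 shows that the test is asymptotically most powerful among exact tests at normal alternatives. In every design, rescaling $c$ in (2) gives $I(\lambda_-)\le L^{14}I(\lambda_+)$. The effect sizes in the two propositions therefore never differ by more than a factor $L^7$.

*Proof.* The statistic is invariant under changes of location and scale, so take $\mu=0$ and $\sigma=1$. Write $\lambda=\lambda_+$, and note that $q=O(\lambda)$. Passing to a subsequence, assume $\beta\sqrt W\to h_W$ and $\beta J(\lambda)\to h_B$, where $h_W^2+h_B^2=h^2$.

The mean of any $n_i$ units of a cluster is a constant in $[0,\beta]$ plus a centered variable of variance $v_i$. By Condition 1, that variable exceeds $x\sqrt{v_i}$ in absolute value with probability at most $2e^{-x^2/A}$.

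*(i) The pilot.* Chebyshev's inequality and Condition 2 give $\hat\mu=O_p(\sqrt{v_M/L})$, and $\hat v_i/v_i=1+O_p(L^{-1/2})$ for $i=1$ and $i=M$. Both $\hat v_i$ and $v_i$ are affine in $1/n_i$, so the latter bound is uniform in $i\le M$.

The pilot has at least $\min\{K,\sum_i(n_i-1)\}\ge\min(K,W)$ within-cluster degrees of freedom, and $\beta\to0$. Hence $\hat\sigma\to1$ in probability when $W>\sqrt L$.

Let $J^*$ be the value of the program in Step 1 with the true $v_i$. Rescaling $c$ shows that $\hat J=J^*(1+o_p(1))$. Deleting the last $q$ entries of a vector feasible for $J(\lambda)$ gives one feasible for $J^*$, and changes the objective by at most $q/(\lambda\sqrt{v_C})$.

Conversely, a vector feasible for $J^*$ has a sum $s$ with
$$|s|\le q/(\lambda\sqrt{v_M}).$$
Appending $q$ entries equal to $-s/q$ satisfies all the linear constraints in (2). It adds at most $q/\lambda^2$ to the quadratic form and changes the objective by at most $|s|$. Since $\beta/\sqrt{v_C}\to0$, we conclude that $\beta\hat J\to h_B$ in probability.

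In parts (ii)–(iv) we condition on a pilot for which
$$|\hat\mu|\le\sqrt{v_M},\qquad \max_{i\le M}|\hat v_i/v_i-1|\le L^{-1/4},\qquad \beta\hat J=h_B+o(1).$$
Such pilots have probability tending to one, and the estimates below are uniform over them.

Put $\xi_j=c_j\bar Y_j$ for $j\le M$. The sum $\sum_j\xi_j$ has mean $\beta\hat J$ and bounded variance. The sum $\sum_j\xi_j^2$ has mean $\sum_jc_j^2(v_j+\beta^2\bar g_j^2)$ and variance $O(\lambda^{-2})$. With the tail bound, this gives
$$\sum_j\xi_j=O_p(1),\qquad \sum_j\xi_j^2=\sum_j\hat v_jc_j^2+O_p(L^{-1/4}),\qquad \max_j|\xi_j|=O_p(L/\lambda).\tag{9}$$

*(ii) No block ends early.* We run Step 3 without its two checks, and show that with probability tending to one neither would have failed.

For fixed numbers $x_l$ and a fixed interval $D\subset[0,1)$ of length $|D|$, Bernstein's inequality gives
$$\Big|\sum_lx_l1\{U_l\in D\}\Big|\le|D|\Big|\sum_lx_l\Big|+3\Big(L|D|\sum_lx_l^2\Big)^{1/2}+2L\max_l|x_l|\tag{10}$$
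with probability at least $1-2C^{-3}$.

Let $D_i$ be the interval running back from $U_i$ to the nearest earlier time of a cluster with larger index in the same block, or to the start of the block if there is none. Induction on the visits gives
$$d_i=c_i+\sum_{l<i}c_l1\{U_l\in D_i\}.$$
The interval $D_i$ depends only on the $U_l$ with $l\ge i$. We have $|D_i|\le1/K$ always, and $(M-i)|D_i|\le3L$ except with probability at most $C^{-3}$. On that event $(C-i+1)|D_i|\le AL$.

Apply (10) conditionally on $D_i$. Using the constraints on $c$ and the inequality $\hat v_i\le\hat v_l$ for $l<i$, we obtain, with probability tending to one,
$$\sqrt{\hat v_i}\,|d_i|\le AL/\lambda+3\sqrt{L|D_i|}\qquad\text{for all } i\le M.\tag{11}$$

After any visit, the open clusters are among the record maxima of the indices read backward in time. The number $N$ of records in a random ordering of $s$ items satisfies $E2^N=s+1$. By Markov's inequality and a union bound, with probability tending to one there are never more than $5L$ open clusters.

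The intervals $D_i$ of the open clusters are disjoint and lie in one block. By (11) and the Cauchy–Schwarz inequality, the exposure never exceeds
$$L\big\{5AL^2/\lambda+3\sqrt{5L^2/K}\big\}=O(L^{-1/2})=o(\rho).\tag{12}$$

Without truncation, $S_j(i)$ would equal $\bar Y_j-\hat\mu$. The tail bound gives
$$E|S_j(i)-(\bar Y_j-\hat\mu)|\le A\sqrt{v_i}\,e^{-L^2/A}.$$
Each $d_i$ multiplies two scores, counting $\bar S(i)$ as one. On the event (11), which depends only on the times, $|d_i|\sqrt{v_i}\le1$ for large $C$. The total absolute effect of truncation over all blocks is therefore $O_p(Ce^{-L^2/A})=o_p(1/C)$, and we omit it below.

The increment (7) now reduces to $c_j(\bar Y_j-\hat\mu)$. The running total is the sum of the visited $\xi_j$, minus $\hat\mu\sum_{i\text{ open}}d_i$. The second part is bounded by the exposure. For the first part, condition on the data and on the time of the last visited cluster, and apply (10). With (9) and a union bound, it is uniformly
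$$O_p\big(1/K+\sqrt{L/K}+L^2/\lambda\big)=o_p(\rho).$$
Together with (12), this proves the claim.

*(iii) The block statistics.* With probability tending to one we now have
$$X_k=\Xi_k-s_k\bar Y^{(k)}+\zeta_k .$$
Here $\Xi_k$ and $s_k$ are the sums of $\xi_j$ and $c_j$ over block $k$, and $\bar Y^{(k)}$ is the average of its closing cluster means.

The constraints on $c$ give
$$E\sum_ks_k^2\le\sum_jc_j^2+\Big(\sum_jc_j\Big)^2\Big/K=O(1/v_M).$$
The $\bar Y^{(k)}$ are independent of each other and of the $s_k$, and their second moments are at most $\beta^2+v_M/R=O(v_M/L)$. Hence $\sum_k(s_k\bar Y^{(k)})^2=O_p(1/L)$. By Kolmogorov's inequality, the partial sums of $s_k(\bar Y^{(k)}-E\bar Y^{(k)})$ are uniformly $o_p(1)$.

For fixed $x_j$ and a step function $\gamma$ with $|\gamma|\le1$, symmetrization and Doob's inequality give
$$E\sup_t\Big|\sum_jx_j\Big\{\gamma(U_j)1\{U_j<t\}-\int_0^t\gamma\Big\}\Big|\le4\Big(\sum_jx_j^2\Big)^{1/2}.\tag{13}$$
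First take $x_j=\beta c_j$, and $\gamma=E\bar Y^{(k)}/\beta$ on block $k$. Both $\sum_jx_j^2$ and $(\sum_jx_j)^2$ are $O(\beta^2/v_M)=o(1)$. So the partial sums of $s_kE\bar Y^{(k)}$ are also uniformly $o_p(1)$.

Next take $x_j=\xi_j$ and $\gamma=1$, conditionally on the data. By (9), the partial sums of $\Xi_k$ are uniformly $O_p(1)$. The same holds for $\zeta_k$ by Kolmogorov's inequality.

The events that two given clusters share a block are pairwise independent, each with probability $1/K$. Thus $\sum_k\Xi_k^2=\sum_j\xi_j^2+O_p(K^{-1/2})$. Also $\sum_k\Xi_k\zeta_k=O_p(K^{-1/2})$ and $\sum_k\zeta_k^2=1-\sum_j\hat v_jc_j^2$. Collecting these estimates,
$$\sum_kX_k^2=1+o_p(\eta),\qquad \max_k\Big|\sum_{l\le k}X_l\Big|=O_p(1),\qquad \sum_kX_k=\sum_j\xi_j+\sum_k\zeta_k+o_p(1).\tag{14}$$

*(iv) Calibration.* We show that $Z_B-\sum_kX_k\to0$ in probability. Fix $z$ and $A_0$. Work on the event that $\eta\le w_K\le3\eta$ and all partial sums of the $X_k$ are at most $A_0$ in absolute value. By (14), its limiting probability can be made arbitrarily close to one.

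Start (8) at $a_0=\Phi(-z)$, and put $y_k=\Phi^{-1}(a_k)$ and $\Gamma_k=\sqrt{w_k}\,y_k$. Suppose $|\Gamma_{k-1}|\le2|z|+A_0+1$. Write $y=y_{k-1}$ and $x=X_k/\sqrt{w_{k-1}}$. Then $1+y^2=O(1/\eta)$, and
$$b(1+|y|)/\sqrt{w_{k-1}}=O(b/\eta)\to0 .$$

Since $\varphi(y)\le(1+|y|)\Phi(-|y|)$, the minimum in (8) is its first entry. Thus $\Phi(y_k)=\Phi(y)+\varphi(y)x$, or
$$x=\int_0^{y_k-y}e^{-yt-t^2/2}\,dt.$$
Because $|x|(1+|y|)\to0$, this can be inverted to give
$$y_k=y+x+yx^2/2+O\big((1+y^2)|x|^3\big).$$
Multiply by $\sqrt{w_k}=\sqrt{w_{k-1}}\,(1-x^2/2+O(x^4))$. The quadratic terms cancel, leaving
$$\Gamma_k=\Gamma_{k-1}+X_k+O(bX_k^2/\eta^2).$$

The errors sum to $O(b/\eta^2)=O(L^{-1/12})$. By induction, the bound assumed on $\Gamma_{k-1}$ holds for every $k$ when $C$ is large, and $\Gamma_K=\sum_kX_k-z+o(1)$.

Given the $X_k$, the probability that $Z_B\ge z$ is $a_K=\Phi(\Gamma_K/\sqrt{w_K})$, and $w_K\to0$. For each $\varepsilon>0$, this probability tends to one on $\{\sum_kX_k>z+\varepsilon\}$ and to zero on $\{\sum_kX_k<z-\varepsilon\}$. Since $\sum_kX_k$ is bounded in probability, applying this on a finite grid of values of $z$ proves the claim.

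*(v) Combination.* Given the pilot, $\sum_j\xi_j+\sum_k\zeta_k$ has mean tending to $h_B$ and variance tending to 1. After centering, it is a linear form in the $\nu_i$, the $\epsilon_{ij}$ and the random signs, with coefficients tending to zero uniformly. Lyapunov's theorem gives $Z_B\to N(h_B,1)$ in distribution. Along any subsequence with $W\le\sqrt L$ we have $h_W=0$ and $Z=Z_B$, and the proof is complete.

Suppose then that $W>\sqrt L$. Let $u$ be the vector with entries $g_{ij}-\bar g_i$, and put
$$T=\langle u,Y\rangle/\sqrt W=\beta\sqrt W+\langle u,\epsilon\rangle/\sqrt W .$$
Let $u'$ and $u''$ be independent random permutations of $u$ within clusters. If $W_i$ is the contribution of cluster $i$ to $W$, then
$$E\langle u',u\rangle^2=E\langle u',u''\rangle^2=\sum_{i:\,n_i>1}W_i^2/(n_i-1)\le W.$$

So $\langle u',Y\rangle/\sqrt W=\langle u',\epsilon\rangle/\sqrt W+O_p(\beta)$, and likewise for $u''$. The unit vectors $u'/\sqrt W$ and $u''/\sqrt W$ are asymptotically orthogonal, and their entries tend to zero uniformly. The two permuted statistics therefore converge jointly to independent standard normal variables. By Hoeffding's (1952) criterion, such joint convergence implies that the permutation distribution function converges to $\Phi$ in probability. Hence $Z_W=T+o_p(1)$.

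The entries of $u$ sum to zero in each cluster. Given the pilot, the non-pilot part of $T$ is therefore uncorrelated with $\sum_j\xi_j+\sum_k\zeta_k$. Apply Lyapunov's approximation to their joint conditional characteristic function, and then to the pilot part of $T$. This shows that $(Z_W,Z_B)$ converges to a pair of independent normal variables with means $h_W,h_B$ and unit variances.

By part (i), the coefficients in $Z$ tend in probability to $h_W/h$ and $h_B/h$. Thus $Z\to N(h,1)$ in distribution. $\Box$

## 3 Example Designs

### 3.1 Designs with No Loss of Power

Every design satisfies
$$I(0)-I(\lambda)\le\lambda^2v_1/v_C^2.\tag{15}$$
If $J(0)<\lambda\sqrt{v_1}/v_C$, this is immediate. Otherwise take the GLS weights $c_i=(\bar g_i-\tilde g)/(v_iJ(0))$. They sum to zero and satisfy $|c_i|\le1/(\lambda\sqrt{v_1})$, so they satisfy (2) and $J(\lambda)=J(0)$.

Under Condition 1, with $\beta=h/\sqrt{I(0)}$, inequality (15) and Proposition 2.3 have two consequences.

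* Let $\tau>0$ and $\sigma$ be fixed. *Whatever the cluster sizes and labels*, the exact test has the limiting power of GLS with known variance components, provided $I(0)/L^{12}\to\infty$.
* Let $\tau=0$, and let each group contain a fixed positive share of the $n$ units. If $n_C^2/n_1=o(n/L^{12})$, the exact test has the limiting power of the ordinary permutation test for a difference of means, which ignores the clusters.

The same test achieves both. In these designs, estimating the design effect removes the loss described by Toth without giving up exactness.

### 3.2 Clusters of Two Sizes

Suppose $C_0$ small clusters of one size have label 0, and $C_1$ large clusters of another size have label 1. Then $W=0$ and
$$J(\lambda)=\min\Big\{\Big(\frac{v_1}{C_0}+\frac{v_C}{C_1}\Big)^{-1/2},\ \frac{\min(C_0,C_1)}{\lambda\sqrt{v_1}}\Big\}.\tag{16}$$
The upper bounds follow from the quadratic constraint, the individual constraints on the small clusters, and the partial-sum constraint at $i=C_0$. Weights that are constant in each group attain the minimum.

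For the rest of this section, take normal data with $\mu=\tau=0$ and $\sigma=1$, and ignore rounding. Group 0 consists of $n/2$ units in clusters of size two. Group 1 consists of $n/2$ units in $n^\gamma$ equal clusters, where $0<\gamma<1$. Then (16) becomes
$$J(\lambda)=\min\{\sqrt n/2,\ \sqrt2\,n^\gamma/\lambda\}.$$

For $\gamma>1/2$ our test has full power. For $\gamma<1/2$, no valid test has limiting power above $\alpha$ against effects of order $n^{-1/2}$. No exact test has limiting power above $\alpha$ against $\beta=o(n^{-\gamma}/L)$. This happens although the observations are in fact independent and both groups contain polynomially many clusters.

The rate $n^{-\gamma}$ is attained up to a factor $L^6$. First reduce the large clusters to size $n^{\gamma'}$, with $\gamma<\gamma'<\min(2\gamma,1-\gamma)$. For large $n$ this leaves $J(\lambda_+)$ unchanged, and it secures Condition 2. By comparison, cutting every cluster down to two units and permuting requires an effect of order $n^{-\gamma/2}$.

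The loss can also be a constant factor. Keep $\gamma<1/2$, but give label 1 to half of the pairs. Then $I(0)=3n/16$. At $\lambda_\pm$, the constraints force the total weight of the large clusters to be $o(\sqrt n)$, while the comparison among the pairs remains feasible. So $I(\lambda_\pm)\sim n/8$. The best efficiency of a valid test relative to GLS is exactly $2/3$, and our exact test attains it.

### 3.3 Clusters of Intermediate Size

Return to the design in which all pairs have label 0, and take $\gamma=0.3$. Exact tests need an effect of about $n^{-0.3}$. Now add $n^{0.55}$ clusters of size $n^{0.42}$ with label 0. They contain $o(n)$ units, so $I(0)\sim n/4$ as before.

Use the original GLS weights, and give the new clusters weight zero. The partial sums are at most $\sqrt n/2$ in absolute value. The quantity $\sqrt{v_i}\,|c_1+\dots+c_i|/(C-i)$ is then $O(n^{-0.05})$ on the pairs, $O(n^{-0.01})$ on the new clusters, and $O(n^{-0.15})$ on the large clusters with $i<C$. Also $\sqrt{v_i}\,|c_i|=O(n^{-0.15})$ throughout.

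These weights are feasible at $\lambda_+$ for large $n$, so $I(\lambda_+)\sim I(0)$. Adding a vanishing fraction of units has lowered the detectable effect from about $n^{-0.3}$ to $n^{-1/2}$, with the GLS constant. The new clusters add almost no information about $\beta$. They help by exposing rare cluster effects that the pairs are too noisy to see and the large clusters are too few to contain.

### 3.4 Exact and Conservative Tests

Proposition 2.1(b) fails without its hypothesis. In the two-size design with all pairs labeled 0, take $\gamma=1/5$ and $\beta=n^{-1/4}$. By Section 3.2, every exact test has limiting power at most $\alpha$. We give a valid test whose power tends to one.

Let $Y'_{ij}$ be $Y_{ij}$ truncated to $[-1,1]$, and put $t=n^{-1/5}$. For a large cluster, let $f_1$ be the mean of its $Y'_{ij}$, truncated to $[-t,t]$. For a pair, let $f_0=Y'_{i1}+Y'_{i1}Y'_{i2}/(4t)$. Let $D$ be the average of $f_1$ minus the average of $f_0$.

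The truncation of a number $y$ to $[-t,t]$ is at most $y+y^2/(4t)$. Conditioning on $P_i$ therefore gives $ED\le1/(4tn_C)=O(n^{-3/5})$ throughout $H_0$. Under both $H_0$ and the alternative, the variance of $D$ is
$$O\big(t^2/C_1+1/(t^2C_0)\big)=O(n^{-3/5}).$$
Under the alternative, $Ef_0=0$ and $Ef_1\sim(2\Phi(1)-1)\beta$. By Chebyshev's inequality, the test that rejects when $D>n^{-0.28}$ has size tending to zero uniformly over $H_0$, and power tending to one.

## 4 Discussion

Unequal cluster sizes prevent us from permuting the clusters, but they do not prevent exact testing. The power available to an exact test is governed by $I(\lambda)$, which can be computed from a design and trial values of the variance components before any data are collected. The formula shows when protection against clustering is free. When it is not, the formula also shows which cluster sizes should be added to the sample.

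The results have four limitations.

* The two bounds use values of $\lambda$ that differ by a power of $\log C$. They give the exact limiting power when $I(\lambda_-)\sim I(\lambda_+)$, and otherwise give the detectable effect up to a logarithmic factor. We do not know the correct power of the logarithm.
* The test is randomized, and its tuning values were chosen to shorten the proof. With these values the power approximation needs a very large $C$. Proposition 2.2 holds for any tuning, and finding good values for surveys of ordinary size requires numerical work that we have not done.
* Condition 2 excludes effects large enough to be seen in one cluster. It therefore leaves out the usual setting with a bounded number of treated clusters.
* We have treated clustering. Sampling weights can be absorbed into the response, as Toth does, if the weighted responses satisfy $H_0$. Exactness after estimating regression coefficients from the same sample is not covered.

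## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics* 41.

Cohen, A. and Sackrowitz, H. B. (1989). Exact tests that recover interblock information in balanced incomplete blocks designs. *Journal of the American Statistical Association* 84.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Follmann, D. and Fay, M. (2010). Exact inference for complex clustered data using within-cluster resampling. *Journal of Biopharmaceutical Statistics* 20.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

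Hagemann, A. (2019). Permutation inference with a finite number of heterogeneous clusters. arXiv:1907.01049.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23.

Hong, J., Karaoz, U., de Valpine, P. and Fithian, W. (2022). To rarefy or not to rarefy: robustness and efficiency trade-offs of rarefying microbiome data. *Bioinformatics* 38.

Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Pitman, E. J. G. (1937). Significance tests which may be applied to samples from any populations. *Supplement to the Journal of the Royal Statistical Society* 4.

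Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 28.

Rosner, B., Glynn, R. J. and Lee, M.-L. T. (2003). Incorporation of clustering effects for the Wilcoxon rank sum test: a large-sample approach. *Biometrics* 59.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

Toth, D. (2017). A permutation test on complex sample data. arXiv:1712.04845.

Yates, F. (1940). The recovery of inter-block information in balanced incomplete block designs. *Annals of Eugenics* 10.
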